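\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Positive Littlewood-Offord problems for Ising ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\ve_1,\ldots,\ve_n$ be spins of a ferromagnetic Ising model, let $M$ be their sum, and let
\[Q_n^{+}=\sup_{x\in\mathbb{R}}\sup_{v_1,\ldots,v_n\geq 1}P\Big(\sum_{i=1}^{n}v_i\ve_i\in(x-1,x+1)\Big).\]
For all vertex-transitive ferromagnets with bounded field and bounded total coupling per site, we prove that $Q_n^+\asymp(\Var M)^{-1/2}$ if $EM^2=O(n^{3/2})$, and that $Q_n^+\sim\sqrt{2/(\pi\Var M)}$ if $EM^2=o(n^{3/2})$. Equal weights are extremal up to a constant in the first case and asymptotically in the second. For the two estimates, the threshold $n^{3/2}$ is optimal. For boxes in the critical model on $\mathbb{Z}^d$, the first estimate holds when $d=2$, where it reads $Q_n^+\asymp n^{-15/16}$, when $d\geq4$, and, under a bubble bound, when $d=3$. The second holds when $d\geq5$. The proofs rest on a correlation inequality: the modulus of the characteristic function of a ferromagnet increases with a non-negative external field.
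\end{abstract}

\section{Introduction}

This paper concerns the positive Littlewood-Offord problem for Ising ferromagnets. Let $V$ be a finite set, with couplings $J_{ij}=J_{ji}\geq0$, $J_{ii}=0$. For a field $g\in\mathbb{R}^V$, the spins $\ve=(\ve_i)_{i\in V}$ have the law
\begin{equation}\label{eq:model}
P_g(\ve=\sigma)=\frac1{Z(g)}\exp\Big\{\sum_{\{i,j\}}J_{ij}\sigma_i\sigma_j+\sum_ig_i\sigma_i\Big\},\qquad\sigma\in\{-1,1\}^V.
\end{equation}
Fix a constant field $h$ and a set $\Lambda\subset V$ of $n$ sites, and write $P=P_h$. We want to determine
\[Q_n^+:=\sup_{x\in\mathbb{R}}\ \sup_{v\in[1,\infty)^\Lambda}P\Big(\sum_{i\in\Lambda}v_i\ve_i\in(x-1,x+1)\Big),\]
and to know whether equal weights are the best choice. Put
\[M=\sum_{i\in\Lambda}\ve_i,\qquad\tau=(\Var M)^{1/2},\qquad q_n=\max_kP(M=k).\]
Equal weights give $Q_n^+\geq q_n$.

For Rademacher variables, Erd\H{o}s \cite{Erd45} proved that $Q_n^+=q_n\sim\sqrt{2/\pi}\,\tau^{-1}$. Biased independent signs were studied in \cite{JK21,Sin22}, and Markov chains in \cite{Rao21}. Chang and Peng \cite{CP24} posed the problem for the Curie-Weiss model. They deduced $Q_n^+=q_n$ from exchangeability and the LYM inequality, and found that $Q_n^+$ detects the critical point: its order drops there from $n^{-1/2}$ to $n^{-3/4}$. For general Ising models with bounded interactions and fields, Chang \cite{Cha24} proved the bound $O(n^{-1/2})$ for weights of either sign. This does not see the critical point, and we know of no better bound for positive weights on a lattice. Even for equal weights, the local limit theorems that Lebowitz, Pittel, Ruelle and Speer \cite{LPRS16} derive from the Lee-Yang theorem need further information on the zeros or on the coefficients.

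We show that Erd\H{o}s's answer, written in terms of $\tau$, persists without exchangeability and with strong correlations. Our results are as follows.

First, we prove a correlation inequality for characteristic functions.

\begin{theorem}\label{thm:mono}
For every finite ferromagnet, all fields $0\leq g\leq g'$ and all $\theta\in\mathbb{R}^V$,
\[|E_ge^{\mathrm{i}\theta\cdot\ve}|\leq|E_{g'}e^{\mathrm{i}\theta\cdot\ve}|.\]
\end{theorem}

For $\theta\geq0$, the second-order term in $\theta$ is a consequence of the GHS inequality \cite{GHS70}. The monotonicity results of Camia, Jiang and Newman \cite{CJN23} concern Taylor coefficients at zero field, and so give information up to the first Lee-Yang zero. We need all frequencies. Our induction interpolates between a zero and an infinite field at one site. This device is used for real fields by Ding, Song and Sun \cite{DSS23}.

Secondly, we obtain an inequality of Kolmogorov-Rogozin type. For $v\geq0$, let $H(v)$ be the relative entropy of $P_{h+v}$ with respect to $P_h$.

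\begin{theorem}\label{thm:KR}
There is an absolute constant $C$ such that, for every finite ferromagnet, every field $h\geq0$ (constant or not) and every $v\in[0,\infty)^V$,
\[\sup_{x\in\mathbb{R}}P_h(|v\cdot\ve-x|\leq1)\leq\frac{C}{\sqrt{1+H(v)}}.\]
\end{theorem}

For Rademacher variables $H(v)\asymp\sum_i\min(v_i^2,1)$, and this is the classical inequality; see \cite{Ess66}.

Next comes our main theorem. Call the model \emph{transitive} if the permutations of $V$ preserving $J$ act transitively. We assume that
\begin{equation}\label{eq:Delta}
|h|+\sum_jJ_{ij}\leq\Delta\qquad\text{for all }i.
\end{equation}

\begin{theorem}\label{thm:trans}
Consider transitive ferromagnets satisfying \eqref{eq:Delta} with a fixed $\Delta$, and let $\Lambda=V$.
\begin{enumerate}[(1)]
\item There are $c,C>0$, depending only on $\Delta$, such that
\[\frac c\tau\leq q_n\leq Q_n^+\leq C\Big(\frac1\tau+\frac{(EM^2)^{1/2}}{n^{3/2}}\Big).\]
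In particular, $Q_n^+\asymp q_n\asymp\tau^{-1}$ if $EM^2=O(n^{3/2})$.
\item Along any sequence with $\tau(EM^2)^{1/2}=o(n^{3/2})$, and in particular if $EM^2=o(n^{3/2})$,
\[Q_n^+\sim q_n\sim\sqrt{\frac2\pi}\,\frac1\tau.\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:sharp}
For the Curie-Weiss model, (1) gives the orders found in all four cases of \cite[Theorem~1.3]{CP24}, and (2) gives the high temperature constant. On the torus with $n$ sites in dimension $d\geq5$, Liu, Panis and Slade \cite[Corollary~1.3]{LPS24} proved $\tau^2\asymp n^{3/2}$ at $h=0$, $\beta=\beta_c-c_dn^{-1/2}$, for a suitable $c_d$. So the Curie-Weiss order $Q_n^+\asymp n^{-3/4}$ holds there too.

The threshold $n^{3/2}$ is optimal: Subsection~\ref{sub:example} gives transitive models with $h=0$ and $\tau^2$ of any order between $n^{3/2}$ and $n^2$ for which $q_n\geq c\tau n^{-3/2}$. We do not know whether $Q_n^+\asymp q_n$ holds for all transitive ferromagnets beyond the threshold.
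\end{remark}

Finally, we treat the nearest-neighbour model on $\mathbb{Z}^d$, in which $J_{ij}=\beta$ for neighbours.

\begin{theorem}\label{thm:lattice}
Let $P$ be the infinite-volume Gibbs measure on $\mathbb{Z}^d$ with $h=0$ and $\beta\leq\beta_c$. Let $\Lambda=\Lambda_L=[-L,L]^d\cap\mathbb{Z}^d$ and $L\to\infty$.
\begin{enumerate}[(1)]
\item For $d\geq5$, $Q_n^+\sim q_n\sim\sqrt{2/\pi}\,\tau^{-1}$ uniformly in $\beta\leq\beta_c$. At $\beta_c$ this has order $n^{-1/2-1/d}$.
\item For $d=4$, $Q_n^+\asymp q_n\asymp\tau^{-1}$ uniformly in $\beta\leq\beta_c$.
\item For $d=2$ and $\beta=\beta_c$, $Q_n^+\asymp q_n\asymp\tau^{-1}\asymp n^{-15/16}$.
\item For $d=3$ and $\beta=\beta_c$, $Q_n^+=O(n^{-2/3})$. Moreover, $Q_n^+\asymp q_n\asymp\tau^{-1}$ provided that
\begin{equation}\label{eq:bubble}
\sum_{i\in\Lambda_R}(E\ve_0\ve_i)^2\leq CR^3(E\ve_0\ve_{Re_1})^2\qquad\text{for all }R\geq1.
\end{equation}
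\end{enumerate}
\end{theorem}

According to Li, Mei and Xia \cite{LMX26}, the bubble bound \eqref{eq:bubble} has recently been proved by Huang. We have not checked that proof, and keep \eqref{eq:bubble} as a hypothesis.

\emph{Organization of the paper}: Section~\ref{sec:mono} proves Theorem~\ref{thm:mono}. Section~\ref{sec:fourier} converts it into Fourier estimates and proves Theorem~\ref{thm:KR}. Section~\ref{sec:criterion} reduces the problem for arbitrary weights to one condition, which says that a field cannot reduce the variance much without costing entropy. Sections~\ref{sec:trans} and~\ref{sec:lattice} verify this condition and prove Theorems~\ref{thm:trans} and~\ref{thm:lattice}.

\section{Monotonicity of the characteristic function}\label{sec:mono}

In this section, we prove Theorem~\ref{thm:mono}. Throughout the paper we use the following classical facts; see \cite{FV18,GHS70}.
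\begin{itemize}
\item (Griffiths) For $g\geq0$, $E_g\ve_i$ and $E_g\ve_i\ve_j$ are non-negative and non-decreasing in $J$ and $g$.
\item (FKG) Increasing functions of $\ve$ are non-negatively correlated.
\item (GHS) For $g\geq0$, $\Cov_g(\ve_i,\ve_j)$ is non-increasing in $g$.
\item (Lee-Yang) $Z(z)\neq0$ for $z\in\mathbb{C}^V$ with $\Re z_i>0$ for all $i$.
\end{itemize}

Let $Z_i^\pm(z)$ be the part of $Z(z)$ coming from $\sigma_i=\pm1$, and put $R_i=Z_i^-/Z_i^+$. Suppose that $J_{ij}>0$ for all $i\ne j$, and that $\Re z\geq0$. Then $Z_i^+(z)\neq0$, since it equals $e^{z_i}$ times a partition function on $V\setminus\{i\}$ with fields $z_j+J_{ij}$.

\begin{lemma}\label{lem:ratio}
Suppose that $J_{ij}>0$ for all $i\neq j$. Then $|R_i(g+\mathrm{i}\theta)|\leq R_i(g)$ for all $i\in V$, $g\geq0$ and $\theta\in\mathbb{R}^V$.
\end{lemma}

\begin{proof}
We use induction on $|V|$ and, for fixed $|V|$, on the number of $j\neq i$ with $g_j>0$. Write $z=g+\mathrm{i}\theta$. If there is no such $j$, spin reversal shows that $e^{z_i}Z_i^-(z)$ and $e^{-z_i}Z_i^+(z)$ are complex conjugates. So both sides equal $e^{-2g_i}$.

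Otherwise, take $j\neq i$ with $g_j>0$. Let $Z^{ab}$ be the sum over configurations with $\sigma_i=a$ and $\sigma_j=b$, computed with $z_j$ replaced by $0$. As above, $Z^{++}\neq0$. As a function of $\lambda=e^{-2z_j}$, the ratio $R_i$ equals
\[T(\lambda)=\frac{B+D\lambda}{1+C\lambda},\qquad B=\frac{Z^{-+}}{Z^{++}},\quad C=\frac{Z^{+-}}{Z^{++}},\quad D=\frac{Z^{--}}{Z^{++}}.\]
Let $T_0,B_0,C_0$ be the same objects for $\theta=0$. The number $B$ is the ratio $R_i$ for the model on $V\setminus\{j\}$ obtained by fixing $\sigma_j=1$. The number $C$ is the ratio $R_j$ for the model on $V\setminus\{i\}$ obtained by fixing $\sigma_i=1$. The fields of both models have positive real parts. By the first induction and Griffiths' inequality,
\[|B|\leq B_0,\qquad|C|\leq C_0\leq e^{-2J_{ij}}<1.\]
The circle $|\lambda|=1$ corresponds to $g_j=0$, so the second induction gives $|T|\leq T_0(1)$ on it. By the maximum principle, this holds on the closed unit disc.

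Now let $|\lambda|=r:=e^{-2g_j}$. Define $w\in(0,1)$ and $\lambda'$ by
\[w=\frac{r(1+C_0)}{1+C_0r},\qquad\frac1{\lambda'}+C=w\Big(\frac1\lambda+C\Big).\]
Then $|1/\lambda'|\geq w/r-(1-w)C_0=1$. Since $T(\lambda)-B=(D-BC)/(1/\lambda+C)$, we have
\[T(\lambda)=(1-w)B+wT(\lambda').\]
The same computation for $T_0$ and $\lambda=r$ gives $\lambda'=1$. Therefore
\[|T(\lambda)|\leq(1-w)B_0+wT_0(1)=T_0(r).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
By continuity, we may assume that all couplings and fields are positive. Put $R=R_i(g+\mathrm{i}\theta)$, so that $|R|\leq R_i(g)<1$. Then
\[\frac{\partial}{\partial g_i}\ln|Z(g+\mathrm{i}\theta)|=\Re\frac{1-R}{1+R}=\frac{1-|R|^2}{|1+R|^2}\geq\frac{1-|R|}{1+|R|}\geq\frac{1-R_i(g)}{1+R_i(g)}=\frac{\partial}{\partial g_i}\ln Z(g).\]
Hence $|Z(g+\mathrm{i}\theta)|/Z(g)=|E_ge^{\mathrm{i}\theta\cdot\ve}|$ is non-decreasing in each $g_i$.
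\end{proof}

\begin{remark}
The measure in Theorem~\ref{thm:lattice} is the limit of finite ferromagnets with free boundary conditions. For finitely supported $g$ and $\theta$, Theorem~\ref{thm:mono} and the classical inequalities pass to this limit. From now on we allow this case as well.
\end{remark}

\section{Fourier estimates for weighted sums}\label{sec:fourier}

In this section, $h\geq0$ is any field, $v\geq0$ is non-zero and finitely supported, and all constants are absolute. Put
\[X=v\cdot\ve,\qquad\varphi(t)=Ee^{\mathrm{i}tX},\qquad f(z)=\ln Ee^{zX}.\]
By the theorems of Lee-Yang and Hurwitz, $f$ is analytic for $\Re z>0$. By GHS, $f''(s)=\Var_{h+sv}X$ is non-increasing for $s\geq0$. Let
\[N(s):=H(sv)=sf'(s)-f(s)=\int_0^srf''(r)\dd r.\]
Then
\begin{equation}\label{eq:N}
s^2f''(s)\leq2N(s),\qquad N(s')\leq N(s)+\tfrac12s'^2f''(s)\quad(s\leq s').
\end{equation}
For $s>0$, define
\[D(s,t)=f(s)-\Re f(s+\mathrm{i}t),\qquad u(s,t)=-\partial_sD(s,t)=\Re f'(s+\mathrm{i}t)-f'(s).\]
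Since $D(s,t)=-\ln|E_{h+sv}e^{\mathrm{i}tX}|$, Theorem~\ref{thm:mono} gives
\begin{equation}\label{eq:u}
u\geq0,\qquad0\leq D(s,t)\leq-\ln|\varphi(t)|.
\end{equation}

Call $r>0$ \emph{doubling} if $f''(r/4)\leq32f''(r)$. If $r$ is not doubling, the value of $s^2f''(s)$ at $r$ is less than half its value at $r/4$. Summing a geometric series in \eqref{eq:N}, we get
\begin{equation}\label{eq:33}
N(4^kr)\leq N(r)+16r^2f''(r)\leq33N(r)\quad\text{if none of }r,4r,\ldots,4^{k-1}r\text{ is doubling.}
\end{equation}

\subsection{One scale}

\begin{lemma}\label{lem:one}
There is $\eta\in(0,1/2]$ such that the following holds for every doubling $r$.
\begin{enumerate}[(1)]
\item For $|t|\leq\eta r$,
\[|\varphi(t)|\leq\exp\{-\tfrac12(1-C|t|/r)f''(r)t^2\}\leq\exp\{-\tfrac14f''(r)t^2\}.\]
\item Let $\Omega(t)=D(r/2,t)$. Then
\[\Omega(t)+\Omega(t')\geq cf''(r)(t-t')^2\qquad\text{whenever }|t-t'|\leq\eta r.\]
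If $f''(4r)\leq f''(r)/8$, the same holds for $\Omega(t)=D(r/2,t)-D(8r,t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:u}, the function $F(z)=f'(z)-f'(r/4)$ has non-negative real part for $\Re z>r/4$. Let $s\in[r/2,8r]$ and $|t'-t|\leq r$. Carath\'eodory's coefficient bound on a disc of radius $r/4$, followed by Harnack's inequality, gives
\begin{equation}\label{eq:third}
|f'''(s+\mathrm{i}t')|\leq\frac C{r^2}\Re F(s+\mathrm{i}t')\leq\frac C{r^2}\Re F(s+\mathrm{i}t)\leq\frac C{r^2}\big(u(s,t)+rf''(r)\big).
\end{equation}
As $u(r,0)=0$, part (1) follows from \eqref{eq:u} and Taylor's formula for $D(r,\cdot)$ at $0$.

For (2), fix a smooth probability density $\psi$ supported in $[1/2,1]$, and let $\psi_r(s)=\psi(s/r)/r$. Put $k=\psi_r$ for the first choice of $\Omega$, and $k=\psi_r-\psi_{8r}$ for the second. Let
\[W(t)=\int k(s)D(s,t)\dd s.\]
Since $D$ is non-negative and non-increasing in $s$, we have $0\leq W\leq\Omega$. Also, the integral of $u(\cdot,t)$ over the support of $k$ is at most $\Omega(t)$. The identity $\partial_s^2D+\partial_t^2D=f''(s)$ and integration by parts give
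\[W''(t)=\int k(s)f''(s)\dd s-\int k'(s)u(s,t)\dd s\geq\frac78f''(r)-\frac{C\,\Omega(t)}{r^2}.\]
By \eqref{eq:third}, $|W'''|\leq C\Omega(t)/r^3+Cf''(r)/r$ on $[t-r,t+r]$. So there are $c_0,\eta>0$ such that $\Omega(t)\leq c_0r^2f''(r)$ implies $W''\geq f''(r)/2$ on $[t-\eta r,t+\eta r]$. In that case
\[\Omega(t)+\Omega(t')\geq W(t)+W(t')-2W\Big(\frac{t+t'}2\Big)\geq\frac18f''(r)(t-t')^2.\]
If $\Omega(t)>c_0r^2f''(r)$, the claim is immediate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:KR}}

Esseen's inequality \cite{Ess66} states that
\begin{equation}\label{eq:Esseen}
P(|X-x|\leq1/T)\leq\frac CT\int_0^T|\varphi(t)|\dd t\qquad(T>0).
\end{equation}
Hence Theorem~\ref{thm:KR} follows from the case $R=1$ of the next proposition.

\begin{proposition}\label{prop:average}
For every $R>0$,
\[I:=\frac1{\eta R}\int_0^{\eta R}|\varphi(t)|^{1/2}\dd t\leq\frac C{\sqrt{1+N(R)}}.\]
\end{proposition}

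\begin{proof}
For integers $j\leq0$, put $r_j=4^jR$ and $\nu_j=r_j^2f''(r_j)$. Call $j$ good if $\nu_l\leq2^{|l-j|}\nu_j$ for all $l\leq0$. Given $l$, an index $j$ maximizing $2^{-|l-j|}\nu_j$ is good by the triangle inequality, and satisfies $\nu_l\leq2^{-|l-j|}\nu_j$. Together with \eqref{eq:N}, this gives
\begin{equation}\label{eq:good}
N(R)\leq8\sum_{l\leq0}\nu_l\leq24\sum_{j\text{ good}}\nu_j.
\end{equation}
Let $\Omega_0(t)=D(R/2,t)$ and $\Omega_j(t)=D(r_j/2,t)-D(8r_j,t)$ for $j<0$. The sums over even and over odd $j$ telescope, so $|\varphi|^{1/2}\leq\exp\{-\frac14\sum_j\Omega_j\}$.

Divide $[0,\eta R)$ into intervals of length $\eta r_j$, called $j$-cells. If $j$ is good, Lemma~\ref{lem:one}(2) applies to $\Omega_j$. Taking for $t'$ a minimum point $t_U$ of $\Omega_j$ on the closure of a $j$-cell $U$, we get
\[\Omega_j(t)\geq c\nu_j(t-t_U)^2/|U|^2,\qquad t\in U.\]
This has two consequences. The average of $e^{-\Omega_j/4}$ over $U$ is at most $C(1+\nu_j)^{-1/2}$. Moreover, $\Omega_j\geq c\nu_j$ on the whole of at least one of the four $(j-1)$-cells in $U$.

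Fix a good $k$ and put $b_j=\min(\nu_j,1)$. For each good $j>k$, the second consequence bounds $e^{-\Omega_j/4}$ by a function which is constant on $(j-1)$-cells and has average at most $e^{-cb_j}$ on each $j$-cell. Averaging first over $k$-cells and then over successively larger cells, we obtain
\[I\leq C(1+\nu_k)^{-1/2}e^{-cB_k},\qquad B_k=\sum_{j>k,\ j\text{ good}}b_j.\]
Thus $\nu_k\leq(1+\nu_k)b_k\leq CI^{-2}b_ke^{-2cB_k}$. Since $b_k\leq1$, the sum of $b_ke^{-2cB_k}$ over good $k$ is at most $e^{2c}\int_0^\infty e^{-2cy}\dd y$. By \eqref{eq:good}, $N(R)\leq CI^{-2}$. Finally, $I\leq1$.
\end{proof}

\subsection{Integrability of the characteristic function}

\begin{proposition}\label{prop:integral}
Let $R$ be doubling and $\alpha,\gamma>0$. Suppose that
\[f''(s)\geq\min\Big\{\alpha^2,\frac{\gamma^2}{1+N(s)}\Big\}\qquad\text{for }0<s\leq R.\]
Then, for $0\leq T\leq\eta R$,
\[\int_T^{\eta R}|\varphi(t)|\dd t\leq\frac C\alpha e^{-c\alpha^2T^2}+\frac C\gamma.\]
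\end{proposition}

\begin{proof}
After rescaling $X$, we may assume $\gamma=1$. For $j\leq0$, put $r_j=4^jR$. Let $r_j'\leq R$ be the first doubling scale among $r_j,r_{j+1},\ldots$, and put $V_j=f''(r_j')$. By Lemma~\ref{lem:one}(1),
\[|\varphi(t)|\leq e^{-V_jt^2/4}\qquad\text{on }U_j:=(\eta r_{j-1},\eta r_j].\]
The intervals $U_j$ with $V_j\geq\alpha^2$ contribute at most $\int_T^\infty e^{-\alpha^2t^2/4}\dd t$, which gives the first term.

Consider the other indices, and put $w_j=\sqrt{1+N(r_j)}/r_j$. The hypothesis and \eqref{eq:33} give $V_jr_j^2\geq1/(33w_j^2)$. We bound one factor $|\varphi|^{1/2}$ pointwise and the other by Proposition~\ref{prop:average}:
\[\int_{U_j}|\varphi|\leq\frac C{w_j}e^{-cV_jr_j^2}\leq C\min\{w_j,1/w_j\}.\]
As $1/w_j\leq r_j$, the indices with $r_j\leq1$ contribute $O(1)$ in total. So do those with $V_j\geq1/r_j$, for which the middle expression is at most $Cr_je^{-cr_j}$.

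For two remaining indices $j<k$, \eqref{eq:N} and \eqref{eq:33} give $N(r_k)\leq33N(r_j)+r_k^2V_j$. Hence
\[w_k\leq6\cdot4^{j-k}w_j+r_j^{-1/2}.\]
List the remaining indices of one residue class modulo $3$ in increasing order, and let $y_1,y_2,\ldots$ be the corresponding values of $w_j$. Then $y_{l+1}\leq y_l/4+e_l$, where $e_l\leq1$ and $\sum_le_l\leq2$. While $y_l\geq4$ we have $y_{l+1}\leq y_l/2$, so the reciprocals of these terms have sum at most $1/2$. Once $y_l<4$, the rest of the sequence has sum at most $8$. Therefore $\sum_l\min\{y_l,1/y_l\}\leq9$.
\end{proof}

\section{A criterion for the positive Littlewood-Offord problem}\label{sec:criterion}

From now on $h$ is constant and \eqref{eq:Delta} holds. By spin reversal, we may assume $h\geq0$. Constants may depend on $\Delta$. For a non-empty $S\subset\Lambda$ and a field $g\geq0$ supported in $\Lambda$, write
\[M_S=\sum_{i\in S}\ve_i,\qquad\rho=|S|/n,\qquad y(g)=E_{h+g}M.\]
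We will use three elementary bounds. For $a>0$,
\begin{align}
\Var_{h+g}M_S&\geq c\rho n\qquad\text{if }g\leq1\text{ on }S,\label{eq:finite}\\
a\Var_{h+g}M_S&\geq E_{a1_S}M_S-y(g),\label{eq:response}\\
a\,y(g)&\leq H(g)+\ln Ee^{aM}.\label{eq:entropy}
\end{align}
The first holds because covariances are non-negative and each spin of $S$, given all the others, takes both values with probability at least $c$. For the second, GHS gives $a\Var_{h+g}M_S\geq E_{h+g+a1_S}M_S-E_{h+g}M_S$, and we then apply Griffiths' inequality. The third is the variational inequality for relative entropy. By \eqref{eq:finite} and Chebyshev's inequality, we always have
\begin{equation}\label{eq:lower}
Q_n^+\geq q_n\geq c/\tau.
\end{equation}

Our criterion is the following. There are $\alpha,\gamma,p>0$ such that, for all $S$ and $g$ as above with $g\leq1$ on $S$,
\begin{equation}\label{eq:V}
\Var_{h+g}M_S\geq\rho^p\min\Big\{\alpha^2,\frac{\gamma^2}{1+H(g)}\Big\}.
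\end{equation}
In the rest of this section we assume \eqref{eq:V}, and constants may also depend on $p$.

\begin{lemma}\label{lem:class}
Let $v\in[0,\infty)^\Lambda$ satisfy $1/4\leq v\leq1$ on $S$. With $t_0=c\rho^2\leq1/2$, we have
\[\int_T^{t_0}|\varphi(t)|\dd t\leq C\rho^{-p/2}\Big(\frac1\alpha e^{-c\rho^p\alpha^2T^2}+\frac1\gamma\Big)\qquad(0\leq T\leq t_0).\]
\end{lemma}

\begin{proof}
By FKG, $f''(s)\geq\frac1{16}\Var_{h+sv}M_S$. In view of \eqref{eq:V} and Proposition~\ref{prop:integral}, it suffices to find a doubling scale in $[c\rho^2,1]$.

All spins of $\Lambda$ equal $1$ with probability at least $2^{-n}$. So $f(s)\geq s\sum_iv_i-n\ln2$, and $N(s)\leq n\ln2$. If none of $1,4^{-1},\ldots,4^{-(k-1)}$ is doubling, then \eqref{eq:N} and \eqref{eq:finite} give
\[2n\ln2\geq16^{-k}f''(4^{-k})\geq2^kf''(1)\geq c2^k\rho n.\]
Hence $4^{-k}\geq c\rho^2$.
\end{proof}

Given $v\in[1,\infty)^\Lambda$, consider the non-empty sets among $\{i\in\Lambda:4^{k-1}<v_i\leq4^k\}$, $k\geq0$. Call them \emph{classes}, and number them $1,2,\ldots$ in increasing order of $k$.

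\begin{proposition}\label{prop:criterion}
If class number $j$ has $\rho n$ sites, then
\begin{equation}\label{eq:classbound}
\sup_xP(|X-x|<1)\leq Ce^{-cj}\rho^{-2-p/2}\Big(\frac1\alpha+\frac1\gamma\Big).
\end{equation}
Consequently, $Q_n^+\leq C(1/\alpha+1/\gamma)$.
\end{proposition}

\begin{proof}
Let class number $j$ correspond to the interval $(a/4,a]$, so that $a\geq1$. Choose one site from each class whose number is odd and less than $j$. These $\lfloor j/2\rfloor$ sites have weights at least $1$, with successive ratios greater than $4$ and sum at most $a/3$. Their signed sums are therefore at distance at least $2$ from one another.

Condition on all other spins. At most one configuration of the chosen spins gives $|X-x|<1$, and by \eqref{eq:Delta} it has conditional probability at most $Ce^{-cj}$. If there is such a configuration, then $|X-x|\leq2a$ for all configurations of the chosen spins. Hence
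\[P(|X-x|<1)\leq Ce^{-cj}P(|X-x|\leq2a).\]
Applying \eqref{eq:Esseen} and Lemma~\ref{lem:class} to $X/a$ proves \eqref{eq:classbound}. Since $\sum_j1/(2j^2)<1$, some class has $\rho\geq1/(2j^2)$. This gives the last claim.
\end{proof}

\section{Positive Littlewood-Offord problems for transitive ferromagnets}\label{sec:trans}

In this section, we prove Theorem~\ref{thm:trans} under an assumption weaker than transitivity, which will also cover boxes in $\mathbb{Z}^d$. For $\lambda\in[0,1]$, let $E^\lambda$ refer to the zero-field model with couplings $\lambda J$, and put $\chi_\lambda=E^\lambda M^2/n$. This function is continuous and non-decreasing, with $\chi_0=1$. (On $\mathbb{Z}^d$, free correlations are left-continuous in $\beta$. Below $\beta_c$ they equal the plus correlations, which are right-continuous.)

For $A\geq1$, call the model \emph{$A$-homogeneous} on $\Lambda$ if, for all $\lambda\in[0,1]$ and $S\subset\Lambda$,
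\begin{equation}\label{eq:hom}
E^\lambda M_S^2\geq A^{-1}\rho^2n\chi_\lambda,\qquad\sum_{k\in V}(E^\lambda\ve_kM)^4\leq An\chi_\lambda^4.
\end{equation}
A transitive model with $\Lambda=V$ is $1$-homogeneous. Indeed, $E^\lambda\ve_kM=\chi_\lambda$ for all $k$, and $(\rho n\chi_\lambda)^2=(E^\lambda M_SM)^2\leq n\chi_\lambda E^\lambda M_S^2$. So it suffices to prove the following.

\begin{proposition}\label{prop:hom}
Both conclusions of Theorem~\ref{thm:trans} hold for $A$-homogeneous models satisfying \eqref{eq:Delta}, with $A$ and $\Delta$ fixed and constants depending only on them.
\end{proposition}

Put
\[\tau_0=(n\chi_1)^{1/2},\qquad\gamma_0=n^{3/2}(EM^2)^{-1/2}.\]
By GHS, $\tau\leq\tau_0$.

\subsection{Proof of Theorem~\ref{thm:trans}(1)}

\begin{lemma}\label{lem:meanfield}
Let the model be $A$-homogeneous, let $g\geq0$ be supported in $\Lambda$, and put $y=y(g)$. For all $S\subset\Lambda$ and $\lambda\in[0,1]$,
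\begin{equation}\label{eq:meanfield}
\Var_{h+g}M_S\geq E^\lambda M_S^2-2An\chi_\lambda\Big(\frac{\chi_\lambda y^2}{n^2}\Big)^{1/3}.
\end{equation}
Moreover, $y^2\leq(1+2H(g))EM^2$.
\end{lemma}

\begin{proof}
By the theorems of Lee-Yang and Hadamard, $E^\lambda e^{aM_S}=\prod_l(1+a^2/t_l^2)$ with $t_l>0$. The second and fourth cumulants of $M_S$ under $E^\lambda$ are thus $2\sum_lt_l^{-2}$ and $\kappa_4=-12\sum_lt_l^{-4}$. Aizenman's tree diagram bound \cite{Aiz82} states that, at zero field, the joint cumulant of four spins $\ve_{i_1},\ldots,\ve_{i_4}$ has modulus at most $2\sum_k\prod_{m=1}^4E^\lambda\ve_k\ve_{i_m}$. Hence $|\kappa_4|\leq2An\chi_\lambda^4$. Lowering the couplings from $J$ to $\lambda J$ by Griffiths' inequality, we get
\[E_{a1_S}M_S\geq\sum_l\frac{2a}{t_l^2+a^2}\geq aE^\lambda M_S^2-\frac{a^3}6|\kappa_4|.\]
By \eqref{eq:response},
\[\Var_{h+g}M_S\geq E^\lambda M_S^2-\frac A3a^2n\chi_\lambda^4-\frac ya.\]
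Take $a^3=y/(n\chi_\lambda^4)$, or let $a\to0$ if $y=0$. This proves \eqref{eq:meanfield}.

By GHS, $\ln Ee^{aM}\leq aEM+a^2\tau^2/2$ for $a>0$. Optimizing \eqref{eq:entropy} gives $y\leq EM+\tau\sqrt{2H(g)}$. The last claim follows by Cauchy-Schwarz.
\end{proof}

We now verify \eqref{eq:V}. Let $g\leq1$ on $S$, and put $b=(\rho^2/(4A^2))^3$. If $bn^2/y^2\geq1$, choose $\lambda$ with $\chi_\lambda=\min\{\chi_1,bn^2/y^2\}$. Then \eqref{eq:hom} and \eqref{eq:meanfield} give $\Var_{h+g}M_S\geq\rho^2n\chi_\lambda/(2A)$. If $bn^2/y^2<1$, then \eqref{eq:finite} gives $\Var_{h+g}M_S\geq c\rho bn^3/y^2$. In both cases,
\begin{equation}\label{eq:Vhom}
\Var_{h+g}M_S\geq c\rho^8\min\Big\{\tau_0^2,\frac{n^3}{y^2}\Big\}\geq c\rho^8\min\Big\{\tau_0^2,\frac{\gamma_0^2}{1+H(g)}\Big\}.
\end{equation}
Proposition~\ref{prop:criterion} now gives $Q_n^+\leq C(1/\tau_0+1/\gamma_0)$. With $\tau\leq\tau_0$ and \eqref{eq:lower}, this proves part (1).

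\subsection{Proof of Theorem~\ref{thm:trans}(2)}

Fourier estimates will give the sharp constant for long intervals. The next lemma passes to intervals of length $2$. It is a local form of the random chain proof of the LYM inequality.

\begin{lemma}\label{lem:LYM}
Fix an integer $m\geq1$, and suppose that $1\leq v\leq a$ on $S$. As $|S|\to\infty$,
\[P(|X-x|<1)\leq\frac{1+o(1)}{2m+1}P\big(|X-x|\leq(2m+1)a\big)+O(1/|S|),\]
where the error terms depend only on $|S|$, $m$ and $\Delta$.
\end{lemma}

\begin{proof}
It suffices to treat finite $V$. We use the Edwards-Sokal coupling \cite{ES88}. Given $\ve$, open each pair $\{i,j\}$ with $\ve_i=\ve_j$ independently with probability $1-e^{-2J_{ij}}$. Given the open pairs, the spins of different clusters are independent, and an isolated site has spin $1$ with probability $p_h=e^h/(2\cosh h)$.

Let $k$ be the number of isolated sites in $S$. Given $\ve$, its mean is at least $e^{-2\Delta}|S|$. Its conditional variance is at most $(1+2\Delta)|S|$, since the events that $i$ and $j$ are isolated have covariance at most $2J_{ij}$. So $k\geq c|S|$ outside an event of probability $O(1/|S|)$.

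Condition on the open pairs, with $k\geq c|S|$, and on all spins other than these $k$. The $k$ spins can be generated by ordering the sites uniformly at random and giving spin $1$ to the first $\ell$ of them, where $\ell$ is independent with the binomial law $b(\cdot)$ of parameters $k,p_h$. Fix the order. Increasing $\ell$ by one increases $X$ by an amount in $[2,2a]$. So at most one value $\ell_*$ gives $|X-x|<1$, and then $|X-x|\leq(2m+1)a$ whenever $|\ell-\ell_*|\leq m$. If $|\ell_*-p_hk|\leq k^{2/3}$, then $b(\ell)=(1+o(1))b(\ell_*)$ for these $2m+1$ values of $\ell$. Otherwise $b(\ell_*)\leq2e^{-2k^{1/3}}$. Averaging proves the lemma.
\end{proof}

Assume now that $\tau/\gamma_0\to0$. Then $cn\leq\tau^2=o(n^{3/2})$, so $n\to\infty$ and $1/n=o(1/\tau)$. By \eqref{eq:Vhom} with $g=0$ and $S=\Lambda$, we have $\tau\geq c\min\{\tau_0,\gamma_0\}$. Hence $\omega:=\gamma_0/\tau_0\to\infty$. By Lemma~\ref{lem:meanfield}, $\chi_1y^2/n^2\leq(1+2H(g))/\omega^2$, and therefore
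\begin{equation}\label{eq:stable}
\Var_{h+g}M_S\geq E^1M_S^2-o(\tau_0^2)\qquad\text{uniformly in }S\text{ and in }g\text{ with }H(g)\leq33\omega.
\end{equation}
In particular, $\tau\sim\tau_0$.

\emph{The lower bound.} For $g=(a/\tau)1_\Lambda$, GHS gives $H(g)\leq a^2/2$ and $\Var_{h+g}M\leq\tau^2$. By \eqref{eq:stable}, $\Var_{h+g}M\sim\tau^2$ locally uniformly in $a\geq0$. Integrating twice, $Ee^{a(M-EM)/\tau}\to e^{a^2/2}$ for every $a\geq0$. The variables $(M-EM)/\tau$ are tight, and by uniform integrability every limit law has this Laplace transform on $[0,\infty)$. So they converge to a standard Gaussian. The interval $[EM-\delta\tau,EM+\delta\tau]$ contains at most $\delta\tau+1$ possible values of $M$. Letting $\delta\to0$ after $n\to\infty$, we get $\liminf\tau q_n\geq\sqrt{2/\pi}$.

\emph{The upper bound.} Fix a small $\delta\in(0,\eta)$ and a large integer $j_0=j_0(\delta)$. All estimates below are uniform in $x$ and $v\in[1,\infty)^\Lambda$, for large $n$. Let $\Lambda'$ consist of $\lceil\delta n\rceil$ sites with the smallest weights.

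Suppose first that $\Lambda'$ meets more than $j_0$ classes. Then the classes with numbers above $j_0$ contain at least $n/2$ sites, so some class $j>j_0$ has at least $n/(4j^2)$ sites. By \eqref{eq:classbound}, $P(|X-x|<1)\leq\delta/\tau$ if $j_0$ is large enough.

Otherwise, some set $S\subset\Lambda'$ of at least $\delta n/j_0$ sites lies in one class. Put $a=\max_Sv$, and let $\varphi,f,N$ refer to $X/a$. The weights $v_i/a$ lie in $[1/4,1]$ on $S$ and are at least $1$ on $\Lambda\setminus\Lambda'$. By H\"older's inequality and \eqref{eq:hom},
\[E^1M_{\Lambda\setminus\Lambda'}^2\geq\tau_0^2-2\sum_{k\in\Lambda'}E^1\ve_kM\geq(1-C\delta^{3/4})\tau_0^2.\]
So FKG and \eqref{eq:stable} give
\begin{equation}\label{eq:fsharp}
f''(s)\geq(1-C\delta^{3/4})\tau^2\qquad\text{whenever }N(s)\leq33\omega.
\end{equation}
By Lemma~\ref{lem:class} and \eqref{eq:Vhom}, there are $t_0,K>0$, depending on $\delta$ but not on $n$ or $v$, such that $\int_{K/\tau}^{t_0}|\varphi|\leq\delta/\tau$.

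Put $r_0=K/(\delta\tau)$. If $N(r_0)>\omega$, Proposition~\ref{prop:average} gives $\int_0^{K/\tau}|\varphi|\leq Cr_0\omega^{-1/2}=o(1/\tau)$. Suppose that $N(r_0)\leq\omega$. By \eqref{eq:33}, the bound \eqref{eq:fsharp} holds at $r_0,4r_0,\ldots$, up to and including the first doubling scale $r$. Such a scale exists, since otherwise $f''$ would tend to $0$ along this sequence. Since $K/\tau\leq\delta r$, Lemma~\ref{lem:one}(1) gives
\[|\varphi(t)|\leq\exp\{-\tfrac12(1-C\delta^{3/4})\tau^2t^2\}\qquad(0\leq t\leq K/\tau).\]
In either case,
\[\int_0^{t_0}|\varphi(t)|\dd t\leq(1+C\delta^{3/4})\sqrt{\frac\pi2}\,\frac1\tau.\]

For a closed interval $U$, Selberg's majorant \cite{Vaa85} is a function $\Phi\geq1_U$ with $\int\Phi=|U|+2\pi/t_0$, whose Fourier transform $\int\Phi(y)e^{-\mathrm{i}ty}\dd y$ vanishes for $|t|\geq t_0$. By Fourier inversion,
\[P(X/a\in U)\leq\frac{|U|+2\pi/t_0}\pi\int_0^{t_0}|\varphi(t)|\dd t.\]
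Take $|U|=2(2m+1)$ and apply Lemma~\ref{lem:LYM}. Combining the cases, we find
\[\limsup\tau Q_n^+\leq\frac{1+C\delta^{3/4}}{\sqrt{2\pi}}\Big(2+\frac{2\pi}{(2m+1)t_0}\Big).\]
Let $m\to\infty$ and then $\delta\to0$. This completes the proofs of Proposition~\ref{prop:hom} and Theorem~\ref{thm:trans}.

\subsection{Optimality of the threshold}\label{sub:example}

Take $k$ independent copies of the zero-field Curie-Weiss model on $b$ sites with $J_{ij}=2/b$, where $k$ is even and $b$ is odd. This model is transitive, with $n=kb$ and $\Delta=2$. Each copy is at low temperature, so by Laplace's method the modulus of its total spin has mean of order $b$ and variance $O(b)$. The sign of the total spin is uniform and independent of the modulus. Thus $\tau^2\asymp nb$.

With probability at least $c/\sqrt k$, exactly half of the signs are positive. On this event, $M$ has conditional mean $0$ and conditional variance $O(n)$. By Chebyshev's inequality,
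\[q_n\geq\frac c{\sqrt{kn}}\asymp\frac\tau{n^{3/2}}.\]
So the second term in Theorem~\ref{thm:trans}(1) is attained, and $\tau Q_n^+\to\infty$ in these models as soon as $\tau^2/n^{3/2}\to\infty$.

\section{Positive Littlewood-Offord problems on \texorpdfstring{$\mathbb{Z}^d$}{Zd}}\label{sec:lattice}

In this section, we prove Theorem~\ref{thm:lattice}. Constants may depend on $d$. At zero field, write
\[G(i)=E\ve_0\ve_i,\qquad\Gamma(R)=G(Re_1),\qquad\Xi(R)=\sum_{i\in\Lambda_R}G(i).\]
By the inequalities of Messager and Miracle-Sol\'e \cite{MMS77}, $\Gamma$ is non-increasing and
\begin{equation}\label{eq:MMS}
\Gamma(\|i\|_1)\leq G(i)\leq\Gamma(\|i\|_\infty),\qquad\text{whence}\qquad R^d\Gamma(R)\leq C\Xi(R).
\end{equation}
For $d\geq3$, the sliding-scale infrared bound \cite[Theorem~5.6]{ADC21} gives
\begin{equation}\label{eq:sliding}
\Xi(R)/R^2\leq C\,\Xi(r)/r^2\qquad(1\leq r\leq R)
\end{equation}
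uniformly in $\beta\in[\beta_c/2,\beta_c]$. It also holds for $\beta\leq\beta_c/2$, because then $1\leq\Xi\leq C$ by \cite{ABF87}.

\subsection{Homogeneity in dimensions \texorpdfstring{$d\geq3$}{at least three}}

\begin{lemma}\label{lem:box}
For $d\geq3$, there is $A=A(d)$ such that the model is $A$-homogeneous on $\Lambda_L$ for all $L\geq1$ and $\beta\leq\beta_c$.
\end{lemma}

\begin{proof}
Since $\beta\leq\beta_c$ is arbitrary, it suffices to check \eqref{eq:hom} for $\lambda=1$. We have $2^{-d}\Xi(L)\leq\chi_1\leq\Xi(2L)$, so $\chi_1\asymp\Xi(L)$ by \eqref{eq:sliding}. Also,
\[EM_SM_{\Lambda_{2L}}\geq\rho n\Xi(L),\qquad EM_{\Lambda_{2L}}^2\leq Cn\Xi(L).\]
Cauchy-Schwarz gives the first inequality in \eqref{eq:hom}.

If $\|k\|_\infty\leq2L$, then $E\ve_kM\leq\Xi(3L)\leq C\Xi(L)$. If $\|k\|_\infty=R>2L$, then \eqref{eq:MMS} and \eqref{eq:sliding} give
\[E\ve_kM\leq n\Gamma(R-L)\leq C\Xi(L)(L/R)^{d-2}.\]
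Since $4(d-2)>d$, the sum of the fourth powers is at most $Cn\Xi(L)^4$.
\end{proof}

By \eqref{eq:sliding} with $r=1$, $EM^2=\tau^2\leq CL^{d+2}$. This is $o(n^{3/2})$ for $d\geq5$ and $O(n^{3/2})$ for $d=4$. So Proposition~\ref{prop:hom} proves parts (1) and (2) of Theorem~\ref{thm:lattice}. The order stated at $\beta_c$ for $d\geq5$ follows from $\Gamma(R)\asymp R^{2-d}$, proved in \cite{DP25}.

For $d=3$ and $\beta=\beta_c$, Simon's bound $\Xi(L)\geq cL$ \cite{Sim80} gives $cL^4\leq\tau^2\leq CL^5$. Hence Proposition~\ref{prop:hom} gives $Q_n^+\leq CL^{-2}$, the first claim of part (4).

\subsection{The critical case in dimensions two and three}

In these dimensions we verify \eqref{eq:V} by using the decay of the magnetization. Let $m(a)$ be the infinite-volume mean of $\ve_0$ at $\beta_c$ in the constant field $a>0$, and put
\[a_R=R^{-d}\Gamma(R)^{-1/2}.\]

\begin{proposition}\label{prop:low}
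Let $d\geq2$ and $\beta=\beta_c$. Suppose there are $\kappa,B>0$ such that, for all integers $1\leq r\leq R$,
\begin{equation}\label{eq:hyper}
\Gamma(R)\leq B(r/R)^\kappa\Gamma(r),\qquad\Xi(R)\leq BR^d\Gamma(R),\qquad m(a_R)\leq B\sqrt{\Gamma(R)}.
\end{equation}
Then $Q_n^+\leq C/\tau$, where $C=C(d,\kappa,B)$.
\end{proposition}

\begin{proof}
By \eqref{eq:MMS} and the second hypothesis, $\Gamma(d\ell)\geq c\Gamma(\ell)$ and $\tau^2\leq Cn^2\Gamma(L)$.

We begin with a block argument of Buckingham-Gunton type, as in \cite{New79}. For $1\leq\ell\leq L$, partition $\Lambda$ into at most $2^dn/\ell^d$ boxes $U$, with at most $\ell$ sites along each side. By FKG, spin reversal symmetry and Cauchy-Schwarz,
\[\ln Ee^{a_\ell M_S}\geq\sum_U\ln\Big(1+\tfrac12a_\ell^2|S\cap U|^2\Gamma(d\ell)\Big)\geq c\sum_U\frac{|S\cap U|^2}{\ell^{2d}}\geq\frac{c\rho^2n}{\ell^d}.\]
By convexity of $a\mapsto\ln Ee^{aM_S}$, it follows that
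\begin{equation}\label{eq:BG}
E_{a_\ell1_S}M_S\geq c\rho^2n\sqrt{\Gamma(\ell)}.
\end{equation}

Let $g\geq0$ be supported in $\Lambda$, with $g\leq1$ on $S$, and write $H=H(g)$. For a large constant $C_1$, put
\[r=\lfloor L(1+H)^{-1/d}\rfloor,\qquad K=\lceil C_1\rho^{-4/\kappa}\rceil,\qquad\ell=\lfloor r/K\rfloor.\]
Suppose that $\ell\geq1$. Convexity and Griffiths' inequality give $\ln Ee^{aM}\leq an\,m(a)$. So, by \eqref{eq:entropy} and \eqref{eq:hyper},
\[y(g)\leq\frac H{a_r}+n\,m(a_r)\leq Cn\sqrt{\Gamma(r)}\leq CK^{-\kappa/2}n\sqrt{\Gamma(\ell)}.\]
For large $C_1$, this is at most half of the right side of \eqref{eq:BG}. Then \eqref{eq:response} gives
\[\Var_gM_S\geq c\rho^2n\ell^d\Gamma(\ell)\geq\frac{c\rho^2}{K^d}\,\frac{n^2\Gamma(L)}{1+H}.\]
If $\ell=0$, then $1+H\geq cn/K^d$, and the same final bound follows from \eqref{eq:finite}. Thus \eqref{eq:V} holds with $\alpha=\gamma=c\tau$ and $p=2+4d/\kappa$. Proposition~\ref{prop:criterion} completes the proof.
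\end{proof}

For $d=2$, we have $\Gamma(R)\asymp R^{-1/4}$ by \cite{Wu66} and $m(a)\leq Ca^{1/15}$ by \cite[Theorem~1.1]{CGN14}. These imply \eqref{eq:hyper} and $\tau\asymp L^{15/8}$. With \eqref{eq:lower}, this proves part (3).

For $d=3$, assume \eqref{eq:bubble}. The second bound in \eqref{eq:hyper} follows by Cauchy-Schwarz. The first then follows, with $\kappa=1$, from \eqref{eq:MMS} and \eqref{eq:sliding}. The third is contained in \cite[Proposition~1.3]{LMX26}, which states that $m(a_R)\asymp\sqrt{\Gamma(R)}$ under \eqref{eq:bubble}. This proves part (4) and completes the proof of Theorem~\ref{thm:lattice}.

\end{document}
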